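# Exact growth rate of the maximal order of one-Jacobian iterations in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simplified Newton algorithm for $n$ smooth equations in $n$ unknowns spends one Jacobian matrix and $p$ residuals per master iteration, and has order $p+1$. We ask for the highest order that a deterministic algorithm can obtain from the same budget. The zero is nonsingular, the arithmetic is exact, and the error constant must be locally uniform in the map. Let $\rho_n>1$ solve $\sum_{d\ge0}\rho^{-\binom{n+d}{n}}=1$.

In every dimension, suitable affine combinations of simplified steps give an order greater than $\rho_n^{p-1}$. For all sufficiently large $n$ and all $p$, we prove that no algorithm has order above $n\rho_n^p$. In these dimensions $\rho_n$ is therefore the exact optimal order per residual, the counterpart of the Kung–Traub constant $\rho_1=2$. It is strictly larger than the order of the secant method. For the remaining $n\ge2$ we prove a weaker explicit upper bound.

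*Keywords:* Simplified Newton method; Systems of nonlinear equations; Maximal order of convergence; Anderson acceleration; Lower complexity bounds

## 1. Introduction

We consider the problem of finding $x^*\in\mathbb R^n$ such that

$$\text{(P)}\qquad F(x^*)=0,$$

where $F$ is a smooth map into $\mathbb R^n$, the matrix $F'(x^*)$ is nonsingular, and a point near $x^*$ is known.

One factorization of the Jacobian can serve for $p$ consecutive steps, each of which needs one new residual $F(x)$. The resulting order $p+1$ goes back to Traub [17] and Shamanskii [16]. Gonzaga and Bonnans [9] obtained this order within a polynomial path following algorithm for monotone linear complementarity problems, and described it as the best that one can expect from $p$ simplified steps. What is the real limit of one Jacobian and $p$ residuals? For problems with linear data, finite termination procedures such as that of Ye [19] remove any limit, so the natural setting for the question is (P).

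For $n=1$ the answer is $2^p$. Kung and Traub [12] constructed iterations of order $2^{\nu-1}$ with $\nu$ evaluations and conjectured that this is maximal. Woźniakowski [18] proved the conjecture for Hermite information, which includes our case. Brent, Winograd and Wolfe [4] had obtained the corresponding bound 2 per function value for methods with memory. The full conjecture was recently proved by Colbrook [6], with an adversary based on Wronskians. Castro Marín [5] proved the analogous conjecture of Cordero and Torregrosa for systems, whose base is again 2 in every dimension.

For $n\ge2$ the classical benchmark is the secant method. Its R-order per residual is the positive root of $t^{n+1}=t^n+1$, provided that the iterates remain in general position. See Ortega and Rheinboldt [14] and Jankowska [10], and Brent [3] for a comparison with simplified Newton methods. To our knowledge, the optimal order per residual for smooth maps has not been determined in any dimension $n\ge2$.

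In this paper we determine it for all sufficiently large $n$. Let $m_d=\binom{n+d}{n}$, and define $\rho_n>1$ by

$$\sum_{d=0}^\infty\rho_n^{-m_d}=1.\tag{1}$$

The first two terms of this series give the secant equation, so $\rho_n$ exceeds the secant order. We describe an algorithm whose order grows like $\rho_n^p$ in every dimension, with no general position hypothesis. For large $n$ we prove a matching bound for all deterministic algorithms with locally uniform error estimates, however they choose their evaluation points.

The dimension threshold is an absolute constant, which we do not compute. Below it we only prove that the optimal order per residual lies between $\rho_n$ and the root $\sigma_n>1$ of

$$\sum_{d=0}^\infty\sigma^{-m_d}+\sigma^{-2n}(1-\sigma^{-1})=1.\tag{2}$$

This root is unique because the left side decreases in $\sigma$.

| $n$ | secant order | $\rho_n$ | $\sigma_n$ |
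|---|---|---|---|
| 2 | 1.466 | 1.550 | 1.597 |
| 3 | 1.380 | 1.407 | 1.432 |
| 4 | 1.325 | 1.334 | 1.349 |

The algorithm is a form of Anderson mixing [1] that also cancels higher moments of the residuals, with a regularization in the spirit of [15]. Its analysis writes a product of distances as a determinant, as in [8], and estimates that determinant as in [2]. The upper bound on the order extends the perturbation argument of [4]. It uses Robinson's valuation [13] and the generic points familiar from $p$-adic analysis [11].

**Conventions.** We set $m_{-1}=0$ and write $\deg m=d$ when $m_{d-1}\le m<m_d$. These indices $m$ form *block* $d$. Thus $\deg m$ is the degree of the monomial numbered $m$ when monomials are listed by increasing degree, starting from number 0. The norm is Euclidean, $\Omega$ is the closed unit ball, $e_j$ is a coordinate vector, and $t_+=\max\{t,0\}$. A polynomial *vanishes to order $d$* at a point if all its derivatives of order less than $d$ vanish there.

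## 2. The extrapolated simplified Newton algorithm

**Rules and their order.** A *$p$-residual rule* receives $x^0$, $F(x^0)$ and $F'(x^0)$. It evaluates $F$ at $p-1$ further points of $\Omega$ and returns a point $x^+$. Each of these points is an arbitrary function of the information obtained before it. No continuity is required.

The rule has *order $q$* if there are an integer $\nu$ and constants $r_0,K>0$ such that

$$\|x^+-x^*\|\le K\|x^0-x^*\|^q\tag{3}$$

whenever $\|F-\mathrm{id}\|_{C^\nu(\Omega)}\le r_0$, $\|x^0\|\le r_0$ and $F(x^*)=0$. Affine changes of variables and equations bring every smooth map with a nonsingular zero into this class. We denote by $\omega_n(p)$ the supremum of the orders of $p$-residual rules.

**The algorithm.** Fix $p\ge1$ and an integer $D\ge1$ with $m_{D+1}>p$. Given iterates $x^j$, define

$$r^j=F(x^j),\qquad h=\|r^0\|,\qquad t_j=\|r^j\|/h,$$

$$\xi^j=\Big(\big((r^j/h)^\alpha\big)_{1\le|\alpha|\le D},\ t_j^{D+1}e_j\Big),\tag{4}$$

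where $\alpha$ is a multi-index and $e_0,\dots,e_p$ are the coordinate vectors of $\mathbb R^{p+1}$.

**Procedure 2.1** (*Extrapolated step*).

Data: a matrix $B$, points $x^0,\dots,x^k$ and their residuals.

Find $w$ minimizing $\|\sum_{j=0}^kw_j\xi^j\|$ subject to $\sum_{j=0}^kw_j=1$, and set

$$x^{k+1}:=\sum_{j=0}^kw_j\,(x^j-Br^j).$$

**Algorithm 2.2.**

Data: a starting point $x^0$.

- **repeat** (master iteration)
  - Factor $F'(x^0)$ and let $B:=F'(x^0)^{-1}$.
  - **for** $k:=0$ **to** $p-1$ **do**
    - Evaluate $r^k$. If $r^k=0$, stop.
    - Compute $x^{k+1}$ by Procedure 2.1.
  - Set $x^0:=x^p$.

**Remarks.** A master iteration uses one factorization, $p$ residuals and $p$ back-solves, together with $p$ least squares problems in at most $p$ unknowns. The choice $w=e_k$ would give the ordinary simplified Newton algorithm. The last components in (4) make the minimizer $w$ unique.

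Define integers $s_k$ by $s_k=0$ for $k\le0$ and

$$s_k=1+\sum_{d\ge0}s_{k-m_d}\qquad(k\ge1).\tag{5}$$

Our main result is the following.

**Theorem 2.3.**

(i) *Let $n,p\ge1$, and let $F$ be of class $C^{D+1}$ near a nonsingular zero. Then Algorithm 2.2 converges locally with Q-order at least $1+s_p$ in the number of master iterations. Moreover,*
$$\omega_n(p)\ge1+s_p\ge1+\rho_n^{p-1}.$$

(ii) *There is an absolute constant $n_0$ such that $\omega_n(p)\le n\rho_n^p$ for all $n\ge n_0$ and all $p\ge1$. Hence*
$$\lim_{p\to\infty}\omega_n(p)^{1/p}=\rho_n\qquad(n\ge n_0).$$

(iii) *For every $n\ge2$ there is a constant $C_n$ such that $\omega_n(p)\le C_n\sigma_n^p$ for all $p$.*

For example, with $n=2$ and $p=10$ the algorithm has order at least 72, against 11 for simplified Newton.

The proof of (i) only needs $B=F'(x^*)^{-1}+O(h)$, which difference quotients provide with $n$ extra residuals. So for $n\ge n_0$, the number $\rho_n$ is also the optimal order per evaluation of derivative-free rules. A rule may remember everything it has seen since $x^0$. We count evaluations of the whole vector $F$, and the theorem does not address the cost of single components or of further derivatives.

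The proof has three stages.

- Each new residual is bounded by the distance of $\xi^{k+1}$ from the affine hull of its predecessors. These distances multiply to a small volume, which proves (i).
- An adversary keeps the zero generic among the positions that are still possible. We measure what remains unknown about the Taylor coefficients of $F$ at the zero.
- A weighted sum of these measures cannot increase when the rule evaluates $F$ close to the zero. A distant evaluation might increase it slightly. For large $n$, this is possible only after a much larger decrease.

## 3. Analysis of the extrapolated step

Consider one master iteration with $h$ small and nonzero residuals. In this section the constants depend only on $n,p,D$ and on bounds for $F'(x^*)^{-1}$ and for the derivatives of $F$. Let $A_k$ be the affine hull of $\xi^0,\dots,\xi^k$.

**Lemma 3.1.** *For $0\le k<p$,*
$$t_{k+1}=O(ht_k),\qquad t_{k+1}=O\big(h\operatorname{dist}(\xi^{k+1},A_k)\big).$$

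**Proof.** Assume inductively that $1=t_0\ge\dots\ge t_k$. Then $\|\xi^j\|=O(t_j)$ for $j\le k$. The map $\Psi(r)=F^{-1}(r)-Br$ satisfies $\Psi(0)=x^*$ and $\Psi'(0)=O(h)$. Taylor's formula gives

$$x^j-Br^j-x^*=M\xi^j,\qquad\|M\|=O(h^2).\tag{6}$$

Here column $\alpha$ of $M$ is $h^{|\alpha|}\partial^\alpha\Psi(0)/\alpha!$. The column for $e_j$ is the Taylor remainder at $r^j$ divided by $t_j^{D+1}$, and is zero for indices not yet reached.

Let $\Pi$ be the orthogonal projection onto $A_k$. By construction $x^{k+1}-x^*=M\Pi(0)$, and $\|\Pi(0)\|\le\|\xi^k\|$. This proves the first estimate, and allows us to extend (6) to $j=k+1$. Subtraction gives $Br^{k+1}=M(\Pi(0)-\xi^{k+1})$. Since $\Pi$ is nonexpansive,

$$ht_{k+1}=O(h^2)\big(\|\xi^{k+1}\|+\operatorname{dist}(\xi^{k+1},A_k)\big).$$

For small $h$ the first term on the right is absorbed by the left side. □

**Lemma 3.2.** *For $1\le k\le p$,*
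$$\prod_{j=1}^k\operatorname{dist}(\xi^j,A_{j-1})=O\Big(\prod_{j=1}^{k-1}t_j^{\deg(k-j)}\Big).$$

**Proof.** The left side is the volume spanned by the vectors $\xi^j-\xi^0$. By the Cauchy–Binet formula, it suffices to bound the maximal minors of the matrix with rows $(1,\xi^j)$, $0\le j\le k$.

Give the first column degree 0, column $\alpha$ degree $|\alpha|$, and the last $p+1$ columns degree $D+1$. An entry in row $j$ and a column of degree $d$ has absolute value at most $t_j^d$. The degrees of any $k+1$ columns, in increasing order, are at least $\deg0,\dots,\deg k$, because $k<m_{D+1}$. Since the $t_j$ decrease, the rearrangement inequality bounds each term of the minor by $\prod_{j=0}^kt_j^{\deg(k-j)}$. □

**Proof of Theorem 2.3(i).** Multiplying the estimates of Lemma 3.1 and using Lemma 3.2, we get

$$t_k=O\Big(h^k\prod_{j=1}^{k-1}t_j^{\deg(k-j)-1}\Big).$$

All exponents are nonnegative. By induction $t_k=O(h^{s_k})$, where

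$$s_k=k+\sum_{j=1}^{k-1}(\deg(k-j)-1)s_j.$$

Subtracting consecutive equations gives (5). Thus $\|x^p-x^*\|=O(h^{1+s_p})$, with the uniformity required in (3).

It remains to show that $s_k\ge\rho^{k-1}$ for $\rho=\rho_n$. Let $d$ be the least index with $m_d\ge k$. The increments of the sequence $m_d$ do not decrease, so $m_{d+i}-m_d\ge m_i-1$. By (1), $\sum_{i\ge0}\rho^{k-1-m_{d+i}}\le1$. Induction in (5) now gives $s_k\ge\sum_{i\ge0}\rho^{k-1-m_i}=\rho^{k-1}$. □

## 4. Uncertainty measures

From now on $n\ge2$, and a $p$-residual rule of order $q$ is fixed. We start it at $x^0=0$. Its evaluation points are $z^1,\dots,z^{p-1}$, which we may assume distinct, and its output is $z^p$.

### Orders of magnitude

Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ containing a positive infinitesimal $\tau$. By the transfer principle the rule acts on data from ${}^*\mathbb R$. The estimate (3) holds for polynomial maps of finite degree whose coefficients are infinitely close to those of the identity. Define

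$$v(t)=\operatorname{st}\frac{\log|t|}{\log\tau}\in[-\infty,\infty],\qquad\mathcal O=\{t\mid v(t)\ge0\},$$

where $\operatorname{st}$ is the standard part and $v(0)=\infty$. Thus $v(t)=a$ says that $t$ has the order of $\tau^a$. For a vector, $v$ is the minimum over its components.

The set $\mathcal O$ is a valuation ring containing $\mathbb R$: of any two elements, one divides the other. In particular, its finitely generated ideals are principal. Gaussian elimination with complete pivoting works over $\mathcal O$ and produces Smith normal forms.

Let $K_k$ be the countable field generated by $\tau$ and the coordinates of $z^1,\dots,z^k$. The perturbations that the rule cannot detect at these points will come from the ideal

$$L_k=\{f\in\tau^3\mathcal O[x]\mid f(z^1)=\dots=f(z^k)=0\}.$$

For $y\in\mathcal O^n$, let $L_k^d$ consist of the members of $L_k$ that vanish to order $d$ at $y$.

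The ideal $L_k$ has finitely many generators in $K_k[x]$, and $L_k^d$ has finitely many in $K_k(y)[x]$. Indeed, division by the monic polynomials $(x_i-y_i)^d\prod_j(x_i-z_i^j)$ reduces the claim to polynomials of bounded degree. There it follows by elimination in the defining linear equations.

**Lemma 4.1.** *There is a polynomial map $F$, infinitely close to the identity, with a zero $y$ such that $v(y)=1$ and the following holds for the run of the rule on $F$. For $1\le k\le p$, let $\varepsilon_k$ generate the ideal $\{f(y)\mid f\in L_{k-1}\}$. Then every nonzero $P\in K_k[x]$ satisfies*
$$P(y)\ne0,\qquad\varepsilon_k\,\partial_iP(y)\in P(y)\mathcal O\quad(1\le i\le n).$$

**Proof.** Put $y^0=\tau e_1$, $F_0(x)=x-y^0$ and $\chi(x)=(x_1/\tau)^2$. Suppose that $F_{k-1}$ and its zero $y^{k-1}$ have been constructed. The answers given so far determine $z^k$.

Choose $G\in L_{k-1}\cap K_{k-1}[x]$ such that $\varepsilon_k:=G(y^{k-1})$ generates the values of $L_{k-1}$ at $y^{k-1}$. We take $\varepsilon_1=\tau^3$. For $k>1$, the preceding stage ensures that $\varepsilon_k\ne0$.

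For a nonzero $P\in K_k[x]$, divide the polynomial $w\mapsto P(y^{k-1}+\varepsilon_kw)$ by its largest coefficient, and reduce it modulo the maximal ideal of $\mathcal O$. The result is nonzero, so its zeros in $\mathbb R^n$ form a null set. Choose $w\in\mathbb R^n$ outside these countably many sets, and put

$$y^k=y^{k-1}+\varepsilon_kw,\qquad\mathcal B_k=y^{k-1}+\varepsilon_k\mathcal O^n.$$

Then $P(y^k)$ is nonzero, and it divides all values of $P$ and of $\varepsilon_k\partial_iP$ on $\mathcal B_k$.

Assume inductively that $\mathcal B_k\subset\dots\subset\mathcal B_1$. For $j<k$ and $P\in K_j[x]$, the values $P(y^j)$ and $P(y^{j+1})$ divide each other. Hence $P(y^j),\dots,P(y^k)$ agree up to units. Applied to the generators of $L_{k-1}$, this shows that $\varepsilon_k$ also generates the values of $L_{k-1}$ at $y^k$. Since $L_k\subset L_{k-1}$, we obtain $\mathcal B_{k+1}\subset\mathcal B_k$.

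Now set

$$F_k=F_{k-1}-\chi G\,\frac{F_{k-1}(y^k)}{\chi(y^k)G(y^k)}.$$

The fraction lies in $\mathcal O^n$, because $F_{k-1}(y^k)\in\varepsilon_k\mathcal O^n$, the value $G(y^k)$ divides $\varepsilon_k$, and $\chi(y^k)$ is a unit. So the correction has coefficients in $\tau\mathcal O$. It changes neither the value and Jacobian at 0 nor the values at $z^1,\dots,z^{k-1}$. Also $F_k(y^k)=0$. If $k<p$, give the answer $F_k(z^k)$ and continue. The map $F=F_p$ and the point $y=y^p$ have the required properties. □

We keep this $y$, and write $E_k=K_k(y)$ and

$$a_k=v(\varepsilon_k),\qquad\delta_k=a_{k+1}-a_k\ge0,\qquad\zeta_k=v(z^k-y)\ge0.$$

The exponent $a_k$ is the accuracy with which the zero is known when $z^k$ is chosen, and $\zeta_k$ is the accuracy of $z^k$ itself. For $k\le0$ we put $L_k=L_0$ and $a_k=a_1=3$.

The coordinates of $y$ are algebraically independent over $K_k$, so elements of $E_k$ can be differentiated with respect to them. Lemma 4.1 and the quotient rule give our basic tool:

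$$v(\partial_iR)\ge v(R)-a_k\qquad(R\in E_k).\tag{7}$$

Taking $R=y_i-z_i^k$ shows that $\zeta_k\le a_k$. Since $(x_i-z_i^k)L_{k-1}\subset L_k$, we also have $a_{k+1}\le2a_k$. Finally, (3) gives $\zeta_p\ge q$, and therefore

$$q\le a_p.\tag{8}$$

It remains to bound the growth of $a_k$.

### The exponents of the Taylor coefficients

Let $J_k^d$ be the $\mathcal O$-module of the degree $d$ Taylor terms at $y$ of the members of $L_k^d$. It is finitely generated. It contains $\varepsilon_{k+1}$ times every form of degree $d$ with coefficients in $\mathcal O$.

List the valuations of its Smith invariants in increasing order, and call them $C_m^k$, with $m$ running through block $d$. Then

$$C_0^k=a_{k+1},\qquad0\le C_m^k\le a_{k+1}.$$

Write $\Gamma_d^k$ for the first exponent in block $d$. It is the least valuation of a form in $J_k^d$. We abbreviate $c_k=\Gamma_1^{k-1}$. The sequence $c_k$ is nondecreasing, because the ideals decrease.

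Any $n-1$ evaluation points lie on a hyperplane through $y$. Multiply a member of an earlier ideal by the normalized equations of one or two such hyperplanes, covering the most recent points. This gives

$$c_k\le a_{k-n+1},\qquad\Gamma_2^{k-1}\le a_{k-2n+2}.\tag{9}$$

In the next two lemmas we fix a step $2\le k\le p-1$, and write $z=z^k$, $\zeta=\zeta_k$ and $\Gamma_d=\Gamma_d^{k-1}$. Let $\varphi$ be evaluation at $z$, divided by an element of $K_k$ chosen so that $\varphi(L_{k-1})=\mathcal O$. Let $\Theta_d$ be the valuation of a generator of $\varphi(L_{k-1}^d)$. Multiplication by a suitable $x_i-y_i$ shows that

$$\Theta_0=0,\qquad\Theta_{d+1}\le\Theta_d+\zeta.\tag{10}$$

**Lemma 4.2.** *If $m$ and $m+1$ lie in the same block, then $C_m^k\le C_{m+1}^{k-1}$. Moreover,*
$$\sum_{m<m_{d-1}}(C_m^k-C_m^{k-1})=\Theta_d.$$
*In particular, $\Theta_1=\delta_k$.*

**Proof.** We have

$$J_{k-1}^d/J_k^d\cong L_{k-1}^d/(L_k^d+L_{k-1}^{d+1})\cong\varphi(L_{k-1}^d)/\varphi(L_{k-1}^{d+1}).$$

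This module is cyclic. Comparing determinants shows that the sum of the exponents in block $d$ increases by $\Theta_{d+1}-\Theta_d$, which proves the identity.

The number of exponents smaller than $t$ in a block is the least number of generators of the image of its module modulo $\tau^t$. Since the quotient above is cyclic, this number drops by at most one at step $k$. This proves the inequality. □

**Lemma 4.3.**

(a) $\delta_k\le c_k$.

(b) *If $\zeta>a_{k-1}$, then $\Theta_d\le\Gamma_d+(d-1)a_k$ for every $d\ge1$.*

(c) *Whatever the position of $z$, either $\Theta_2\le\Gamma_2+a_k$ or $\Theta_2\le C_n^k-\delta_{k-1}$.*

**Proof.** (a) By the definitions of $a_k$ and $c_k$, there are $f,g\in L_{k-1}$ and an index $i$ with

$$v\big((f\partial_ig-g\partial_if)(y)\big)\le a_k+c_k.$$

By bilinearity we may take $f,g\in K_{k-1}[x]$. Exchange them if necessary, and subtract from $g$ a multiple of $f$ with coefficient in $\mathcal O\cap K_k$, so that $g(z)=0$. The displayed valuation does not change. By (7) it is at least $v(f(y))+v(g(y))-a_k\ge a_{k+1}$.

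(b) If $\zeta\le\Gamma_d$, then (10) gives $\Theta_d\le d\zeta\le\Gamma_d+(d-1)a_k$. So assume $\zeta>\Gamma_d$. Choose

$$G=\sum_{|\gamma|\ge d}G_\gamma(x-y)^\gamma\in L_{k-1}^d\cap E_{k-1}[x]\tag{11}$$

with $v(G_\beta)=\Gamma_d$ for some $|\beta|=d$. Apply $\partial^\beta$ to the element $G(z)$ of $E_k$. Leibniz's rule gives integer multiples of the terms $(\partial^{\beta-\beta'}G_\gamma)(z-y)^{\gamma-\beta'}$, where $\beta'\le\beta$ and $\beta'\le\gamma$. By (7) for $E_{k-1}$, such a term has valuation at least

$$v(G_\gamma)+(d-|\beta'|)(\zeta-a_{k-1})+(|\gamma|-d)\zeta.$$

This exceeds $\Gamma_d$ except for the single term $\pm\beta!\,G_\beta$. Hence $v(\partial^\beta[G(z)])=\Gamma_d$, and (7) for $E_k$ gives $v(G(z))\le\Gamma_d+da_k$.

On the other hand, let $f\in K_{k-1}[x]$ be a generator of $L_{k-1}$. Its Taylor expansion at $y$, together with (7) and $\zeta>a_{k-1}$, gives $v(f(z))\ge a_k$. Thus $\Theta_d\le v(G(z))-a_k$, as required.

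(c) Choose $n+1$ members of $L_{k-1}$ whose pairs $(f(y),\nabla f(y))$ form a basis of the module of all such pairs. Choose a scalar $\mu_0$ and a vector $\mu$ so that

$$\psi(f):=\varphi(f)-\mu_0f(y)-\mu^{\mathrm T}\nabla f(y)$$

vanishes on these members. Every $f\in L_{k-1}$ is an $\mathcal O$-combination of them plus a member of $L_{k-1}^2$. Therefore $v(\psi(f))\ge\Theta_2$ on $L_{k-1}$.

For $f\in L_k^1$ this says that $v(\mu^{\mathrm T}\nabla f(y))\ge\Theta_2$. The module $J_k^1$ contains $\tau^{C_n^k}$ times each coordinate form, so $\Theta_2\le C_n^k+v(\mu)$. If $v(\mu)\le-\delta_{k-1}$, the second alternative holds.

Suppose that $v(\mu)>-\delta_{k-1}$. We may also assume $\Theta_2>0$. By (7), applied to generators, $v(\nabla f(y))\ge\delta_{k-1}$ for all $f\in L_{k-1}$. Taking $f$ with $\varphi(f)=1$, we get $v(\mu_0f(y))=0$, and so $v(\mu_0)\le-a_k$.

Take $G$ and $\beta$ as in (11) with $d=2$. Obtain $\tilde G$ by applying $\partial^\beta$ to the coefficients of $G$ as a polynomial in $x$. By (7), $\varepsilon_{k-1}^2\tilde G\in L_{k-1}$. Also $\varphi(\tilde G)=\partial^\beta[\varphi(G)]$. Hence both $\psi(\tilde G)$ and $\varphi(\tilde G)$ have valuation at least $\Theta_2-2a_k$, and so has their difference.

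We have $\tilde G(y)=\beta!\,G_\beta$. The vector $\nabla\tilde G(y)$ involves only first derivatives of the $G_\gamma$ with $|\gamma|=2$, and the $G_\gamma$ with $|\gamma|=3$. Since $\Gamma_2\le a_{k-1}$ by (9), its valuation is at least $\Gamma_2-a_{k-1}$. Consequently

$$v(\mu^{\mathrm T}\nabla\tilde G(y))>\Gamma_2-a_k\ge v(\mu_0\tilde G(y)).$$

So $v(\varphi(\tilde G)-\psi(\tilde G))\le\Gamma_2-a_k$. Comparing the two bounds gives $\Theta_2\le\Gamma_2+a_k$. □

### Points at separated distances

To use Lemma 4.3(c) we need a bound on $C_n^k$. One is available when enough recent points approach $y$ at well separated distances.

**Lemma 4.4.** *Let $1\le j\le n/2$ and $n+j\le k\le p-1$. Suppose that $k-n-j<i_1<\dots<i_{2j}\le k$, and that $\zeta_{i_t}>a_{i_{t-1}}$ for $2\le t\le2j$. Then*
$$C_n^k\le a_k+a_{k-n-j+1}+a_{i_{2j}}/j.$$

**Proof.** Let $U_t=(z^{i_1}-y)\wedge\dots\wedge(z^{i_t}-y)$. For $t\ge2$, choose $l$ with $v(U_{t-1}\wedge e_l)=v(U_{t-1})$, which is possible because $t-1<n$. In

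$$\partial_lU_t=\partial_lU_{t-1}\wedge(z^{i_t}-y)-U_{t-1}\wedge e_l,$$

the first term has valuation greater than $v(U_{t-1})$, by (7) and the hypothesis. Thus $v(\partial_lU_t)=v(U_{t-1})$, and (7) gives $v(U_t)\le v(U_{t-1})+a_{i_t}$. The normalized directions $b^t=\tau^{-\zeta_{i_t}}(z^{i_t}-y)\in\mathcal O^n$ therefore satisfy

$$v(b^1\wedge\dots\wedge b^{2j})\le\sum_{t\ge2}(a_{i_t}-\zeta_{i_t})\le a_{i_{2j}}.$$

Apply elimination with complete pivoting to these $2j$ rows. The valuations of the pivots are nonnegative and nondecreasing, and their sum is the left side above. So pivot number $j+1$, say $\theta$, satisfies $v(\theta)\le a_{i_{2j}}/j$.

Number the rows in pivot order. There are linear forms $H_1,\dots,H_{j+1}$ over $\mathcal O$ with $H_s(b^s)=\theta$ and $H_s(b^t)=0$ for the other $t\le j+1$. For any linear form $H$ over $\mathcal O$, write

$$\theta H=H_0+\sum_{s=1}^{j+1}H(b^s)H_s.$$

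Each of $H_0(x-y),\dots,H_{j+1}(x-y)$ vanishes at $j$ of the last $n+j$ evaluation points.

Fix one of these forms. The other $n$ points are zeros of an affine function with coefficients in $\mathcal O\cap K_k$ and gradient of valuation 0. By (7), its value at $y$ has valuation at most $a_k$. Multiply the form by this function and by a member of $L_{k-n-j}$ whose value at $y$ is $\varepsilon_{k-n-j+1}$. The product lies in $L_k^1$. It follows that $\varepsilon_k\varepsilon_{k-n-j+1}\theta H\in J_k^1$ for every $H$, which proves the lemma. □

## 5. Balance of losses and gains

In this section we prove parts (ii) and (iii) of Theorem 2.3. All steps $k$ satisfy $3\le k\le p-1$. For $m\ge1$ define

$$T_m^k=C_0^k+\dots+C_{m-1}^k,\qquad\lambda_m^k=T_{m+1}^{k-1}+(\deg m-1)a_k-T_m^k.\tag{12}$$

We use the same definitions for $k=2$. Note that $a_{k+1}=T_1^k\le T_m^k\le ma_{k+1}$.

We call a positive $\lambda_m^k$ a *loss* for the rule, and a negative one a *gain*. Without gains, the rate $\rho_n$ would follow at once. The obstacle is that special sets of points can force relations among the derivatives of polynomials at a generic point, as happens for the unexpected curves of [7].

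**Lemma 5.1.**

(a) *Within each block, $\lambda_m^k$ is nondecreasing in $m$. Moreover,*
$$\lambda_1^k=c_k-\delta_k\ge0,\qquad\lambda_{n+1}^k\ge a_k-\delta_k-\zeta_k.$$

(b) *For $m>n$,*
$$-\lambda_m^k\le(\delta_k-\delta_{k-1})_+\le c_k-c_{k-1}+\lambda_1^{k-1}.$$

(c) *If $C_n^k\le a_k+\delta_{k-1}$ and $a_{k-2n+2}\le\delta_{k-1}$, then $\lambda_m^k\ge0$ for all $m$.*

**Proof.** Lemma 4.2 gives the monotonicity. It also shows that the first value in block $d$ is

$$\Gamma_d+(d-1)a_k-\Theta_d.$$

The rest of (a) follows from Lemma 4.3(a) and (10). The second inequality in (b) follows from (a).

If $\zeta_k>a_{k-1}$, all the $\lambda_m^k$ are nonnegative by Lemma 4.3(b). So assume $\zeta_k\le a_{k-1}$. Then (10) gives $\Theta_d\le\delta_k+(d-1)a_{k-1}$, which proves (b).

Under the hypotheses of (c), both alternatives of Lemma 4.3(c) give $\Theta_2\le\Gamma_2+a_k$. By (9), $\Gamma_2\le\delta_{k-1}$. For $d\ge3$ we then have $\Theta_d\le\delta_{k-1}+a_k+(d-2)a_{k-1}\le(d-1)a_k$. □

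**The potential.** For $\sigma>1$ put

$$\Phi_k=\sum_{m\ge1}\sigma^{-k-m}T_m^k\ \ge\ \frac{\sigma^{-k}a_{k+1}}{\sigma-1}.\tag{13}$$

Since $\deg m$ is the number of indices $d\ge0$ with $m_d\le m$,

$$\Delta:=1-\sum_{m\ge1}(\deg m-1)\sigma^{-m}=\frac{1-\sum_{d\ge0}\sigma^{-m_d}}{1-\sigma^{-1}}.$$

Summing (12) with the weights in (13), we obtain

$$\Phi_k-\Phi_{k-1}=-\Delta\sigma^{-k}a_k-\sum_{m\ge1}\sigma^{-k-m}\lambda_m^k.\tag{14}$$

**Proof of Theorem 2.3(iii).** Take $\sigma=\sigma_n$, so that $\Delta=\sigma^{-2n}$ by (2). Lemma 5.1 gives

$$\Phi_k-\Phi_{k-1}\le-\sigma^{-2n-k}a_k+\frac{\sigma^{-k}}{\sigma-1}\Big(\sigma^{-n}(c_k-c_{k-1}+\lambda_1^{k-1})-(1-\sigma^{-n})\lambda_1^k\Big).$$

Sum over $3\le k\le t$. Below, $O(1)$ depends only on $n$. The terms in $\lambda_1$ contribute at most $O(1)$, because $\sigma^{-n}+\sigma^{-n-1}\le1$ by (2). Summation by parts bounds the terms in $c$ by

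$$\sigma^{-n-1}\sum_{k=3}^t\sigma^{-k}c_k+\frac{\sigma^{-n-1-t}c_t}{\sigma-1}.$$

By (9), the first part is at most $\sum_{k=3}^t\sigma^{-2n-k}a_k+O(1)$. By (9) and (13), the second is at most $\sigma^{-n-1}\Phi_t$. Hence $\Phi_t=O(1)$, and (8) and (13) give the result. □

### Large dimensions

We now take $\sigma=\rho=\rho_n$, so that $\Delta=0$, and put $\eta=\rho-1$. Asymptotic notation refers to $n\to\infty$ and is uniform in the rule, in $p$ and in the step.

By (1), $\eta=\sum_{d\ge1}\rho^{1-m_d}$. Since $m_d\ge dn+1$,

$$\rho^{-n}\le\eta\le\frac{\rho^{-n}}{1-\rho^{-n}}.$$

It follows that

$$\eta\sim\frac{\log n}{n},\qquad\rho^n=n^{1+o(1)},\qquad1-\eta\le\kappa:=\rho^{-n}/\eta\le1.$$

Write (14) as $\Phi_k=\Phi_{k-1}-\ell_k+g_k$, where

$$\ell_k=\sum_m\rho^{-k-m}(\lambda_m^k)_+,\qquad g_k=\sum_m\rho^{-k-m}(-\lambda_m^k)_+$$

are the total loss and gain at step $k$. For large $n$ we have

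$$\rho^{-k}a_k\le\eta\Phi_{k-1},\qquad\rho^{-k}c_k\le2\eta^2\Phi_{k-1},\tag{15}$$

$$\rho^{-k}\lambda_1^k\le2\eta\ell_k,\qquad\rho^{-k}\lambda_{n+1}^k\le2\ell_k,\tag{16}$$

$$g_k\le\rho^{-k}c_k,\qquad g_k\le\rho^{-k}(c_k-c_{k-1}+\lambda_1^{k-1}).\tag{17}$$

The bounds (15) follow from (13) and from $T_m^{k-1}\ge(m-1)c_k$ for $m\le n+1$. The bounds (16) follow from monotonicity within blocks 1 and 2. The bounds (17) follow from Lemma 5.1(b) and $\sum_{m>n}\rho^{-m}=\kappa\le1$.

Let $W=\lceil n\log^3n\rceil$. By (15) and (17), $\Phi_k\le(1+2\eta^2)\Phi_{k-1}$. Since $\eta^2W\to0$,

$$\Phi_k\le2\Phi_i\qquad(2\le i\le k\le i+W).\tag{18}$$

The next lemma shows that a gain must be preceded or accompanied by substantial losses.

**Lemma 5.2.** *Let $n$ be sufficiently large and $s=k-W\ge2$. If*
$$\sum_{i=s+1}^k\ell_i\le n^{-3/2}\Phi_s,$$
*then $g_k=0$.*

**Proof.** *Step 1: the size of $a_i$.* Repeated use of (12) gives, for $1\le t\le W+1$,

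$$a_{s+t}=T_t^s+\sum_{m=1}^{t-1}\big((\deg m-1)a_{s+t-m}-\lambda_m^{s+t-m}\big).$$

Since $\Delta=0$, the numbers $\pi_m=(\deg m-1)\rho^{-m}$, $m\ge1$, form a probability distribution. After multiplication by $\rho^{-s-t}$, the last identity is a renewal equation for this distribution.

Let $u_t\in[0,1]$ be the probability that a random walk from 0 with these increments visits $t$. Each $\lambda_m^i$ occurs in at most one of the equations. Solving them therefore gives

$$\rho^{-s-t}a_{s+t}\ge\sum_{l=1}^tu_{t-l}\,\rho^{-s-l}T_l^s-n^{-3/2}\Phi_s.\tag{19}$$

The numbers $\rho^{-s-l}T_l^s$, $l\ge1$, sum to $\Phi_s$. Those with $l>2n$ contribute at most $\eta\Phi_s\sum_{l>2n}l\rho^{-l}=o(\Phi_s)$.

We claim that $u_t\ge n^{-1-o(1)}$ for $W/2\le t\le W$. Put $\vartheta=\eta/\rho$ and $M=\lfloor t/(n+1/\vartheta)\rfloor$, which is of order $\log^3n$. Count only the walks with $M$ increments, and use $\pi_m\ge\rho^{-m}$ for $m>n$. This gives

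$$u_t\ge\rho^{-t}\binom{t-Mn-1}{M-1}=\kappa^M\vartheta\,\Pr\{X=M-1\},$$

where $X$ is binomial with $t-Mn-1$ trials and success probability $\vartheta$. Its mean is $M+O(\log n)$ and its variance is $(1+o(1))M$. By Stirling's formula the probability is $(1+o(1))/\sqrt{2\pi M}$. Since $\kappa^M\to1$, the claim follows.

Now (19) gives a lower bound on $a_i$, while (15) and (18) give an upper bound. Together they yield

$$a_i=n^{-1+o(1)}\rho^i\Phi_s\qquad(k-3n\le i\le k+1).\tag{20}$$

*Step 2: the size of $\delta_i$.* The sequence $c_i$ is nondecreasing and $c_i\ge\delta_i$. Hence $c_i\ge(a_{i+1}-a_{i+1-n})/n$. We combine this with (20), (15) and (18). By (16) we also have $\lambda_1^i\le n^{-5/2+o(1)}\rho^i\Phi_s$. Therefore

$$c_i=n^{-2+o(1)}\rho^i\Phi_s,\qquad\delta_i=(1-o(1))c_i\qquad(k-2n\le i\le k).\tag{21}$$

*Step 3: most points are close to the zero.* Call $i\in[k-2n+2,k]$ *regular* if

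$$c_i\le\tfrac54c_{i-2}\qquad\text{and}\qquad\lambda_{n+1}^i\le\tfrac14c_{i-2}.$$

By (21), $c_i$ grows by a factor $n^{2+o(1)}$ over this range, so the first condition fails at most $O(\log n)$ times. By (16) and (21), a failure of the second requires $\ell_i\ge n^{-2-o(1)}\Phi_s$. This can happen at most $n^{1/2+o(1)}$ times.

For a regular index, Lemma 5.1(a) and (21) give

$$\zeta_i\ge a_i-\tfrac32c_{i-2}>a_i-\delta_{i-1}-\delta_{i-2}=a_{i-2}.$$

*Step 4: there is no gain.* Put $j=\lfloor n/10\rfloor$. The interval $(k-n-j,\,k-n+4j]$ contains $2j$ regular even indices. By Step 3 they satisfy the hypothesis of Lemma 4.4. That lemma and (20) give

$$C_n^k-a_k\le a_{k-n-j+1}+\frac{a_{k-n+4j}}{j}\le\big(n^{-2.1+o(1)}+n^{-2.6+o(1)}\big)\rho^k\Phi_s.$$

Also $a_{k-2n+2}=n^{-3+o(1)}\rho^k\Phi_s$. By (21), both quantities are smaller than $\delta_{k-1}$ for large $n$. Lemma 5.1(c) now shows that $g_k=0$. □

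**Proof of Theorem 2.3(ii).** For $p\le2$ we have $q\le a_p\le6$, so let $t=p-1\ge2$. If $k\ge W+2$ and $g_k>0$, then Lemma 5.2 and (18) give

$$1\le2n^{3/2}\sum_{i=k-W+1}^k\frac{\ell_i}{\Phi_{i-1}}.$$

Multiply the term $\rho^{-k}(c_k-c_{k-1})$ in (17) by this inequality, bound $\lambda_1^{k-1}$ by (16), and sum over $k$. We obtain

$$\sum_{k=W+2}^tg_k\le\sum_{i=3}^t\ell_i\Bigg(2\eta+\frac{2n^{3/2}}{\Phi_{i-1}}\sum_{k=i}^{\min\{i+W-1,\,t\}}\rho^{-k}(c_k-c_{k-1})\Bigg).$$

By summation by parts, (15) and (18), the inner sum is at most

$$4\eta^2(1+\eta W)\Phi_{i-1}=n^{-2+o(1)}\Phi_{i-1}.$$

So the factor multiplying $\ell_i$ is less than 1 for large $n$, and all gains after step $W+1$ are outweighed by the losses. By (15), (17) and (18), the earlier gains total at most $4\eta^2W\Phi_2\le\Phi_2$. Hence $\Phi_t\le2\Phi_2$.

Since $a_3\le12$, we have $\Phi_2\le12\sum_{m\ge1}m\rho^{-m-2}\le12/\eta^2$. Finally, (8) and (13) give

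$$q\le a_p\le\eta\rho^{p-1}\Phi_{p-1}\le\frac{24}{\eta}\rho^{p}\le n\rho^p$$

for large $n$. □

All three parts of Theorem 2.3 are now proved. Whether the limit in (ii) equals $\rho_n$ also for $2\le n<n_0$ remains open.
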